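# Scheduling Chains of Unit Jobs on One Machine: Thresholds for the Strength of Valid Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arbib, Labbé and Servilio gave several families of facets for scheduling two chains of unit jobs on one machine. We determine how far this kind of strengthening can go in the variant where jobs may be left unscheduled. Take $n$ time-slots, a fixed number $m\ge2$ of chains with $\Theta(n)$ jobs each, and revenues of either sign. The time-indexed formulation has integrality gap at most $m$. We show that the gap remains $m-o(1)$ if one adds all valid inequalities with non-negative coefficients, all those with $o(n^2)$ non-zero coefficients, and all integer ones with right-hand side $o(n)$ or with coefficients $o(n^2)$, and then applies $o(n)$ rounds of Chvátal–Gomory cuts. Each of these four orders is best possible. For two chains we also find all clique facets, answering a question of the same authors, and show that the stable set polytope of the conflict graph leaves a gap of $2-o(1)$ even for 0-1 revenues.

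**Keywords:** One-Machine Scheduling, Conflict Graph, Integrality Gap, Chvátal–Gomory Cuts.

## 1 Introduction

This paper concerns the limits of cutting planes for the following problem.

**Problem 1** *We are given $m$ chains of unit jobs, $n$ time-slots, and a real revenue for each job-slot pair. Choose an initial segment of each chain and assign the chosen jobs to distinct slots, respecting the order of each chain, so that the total revenue is maximum.*

As in Arbib, Labbé and Servilio [1], we call this the Partial Scheduling Problem, PSP$_m$. For fixed $m$, dynamic programming solves it in polynomial time.

*Related problems*

For arbitrary processing times without precedence constraints, van den Akker et al. [9] characterized the time-indexed facets with right-hand side 1 or 2. Waterer et al. [10] explained these facets through a conflict graph. In that setting the partial schedules are exactly the stable sets of the graph. This fails for chains, because a job cannot be scheduled without its predecessors.

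*Literature*

The closest work is [1]. It describes the polytope of PSP$_1$ completely and gives facets of PSP$_2$ with right-hand side at most 2, many of them derived from cliques and odd holes of the conflict graph. It asks for all the clique and lifted odd hole facets, and for conditions under which a facet of the stable set polytope is a facet of the scheduling polytope. It does not bound the strength of these inequalities.

Restricted classes of cuts have been assessed for other polytopes. Dey et al. [4] study sparse inequalities, Singh and Talwar [8] study rounds of Chvátal–Gomory cuts, and Faenza et al. [5] study bounded pitch inequalities for knapsacks.

We borrow from [5, 8] the idea of rescaling a fractional point after each round of cuts. Our upper bounds use objective rounding as in Benchetrit et al. [2], the face argument of Chvátal et al. [3], and interval halving in the manner of Savitch [6].

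*Motivation*

The natural continuation of [1] is to look for more general cliques, longer holes, larger right-hand sides, or further inequalities with coefficients $0,\pm1$. We ask how complicated the inequalities must become before they improve the worst-case bound.

*This paper*

Even without the constraints that link the chains, the relaxation overestimates the optimum by a factor of at most $m$. Our main result, Theorem 4.1, shows that very large classes of inequalities do essentially no better.

Fix $m\ge2$ and $0<\varepsilon<1$. Let each chain have $\Theta(n)$ jobs, with $n$ large, and allow revenues of either sign. For a constant $\gamma>0$ independent of $n$, we obtain the following thresholds.

| Quantity restricted | Gap stays $\ge m-\varepsilon$ up to | Gap $\le1+\varepsilon$ is reached with |
|---|---|---|
| non-zero coefficients per inequality | $\gamma n^2$ | $n^2$ (trivially) |
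| right-hand side of integer inequalities | $\gamma n$ | $O(n/\varepsilon)$ |
| absolute value of integer coefficients | $\gamma n^2$ | $O(n^2/\varepsilon)$ |
| Chvátal–Gomory rounds | $\gamma n$ | $O(n/\varepsilon)$ |

The four lower bounds hold simultaneously, with no limit on the number of inequalities. They persist when all valid inequalities with non-negative coefficients are included, and hence when every facet of the stable set polytope is included.

Section 2 contains the formulation and basic tools. Section 3 treats the conflict graph of two chains and lists all clique facets, for arbitrary chain lengths. Section 4 proves the thresholds.

## 2 Formulation, basic properties and known results

Chain $k$ consists of jobs $1,\dots,n_k$. Put $N=\sum_k n_k$ and $\nu=\min_k n_k\ge1$, and assume $n\ge N$, as in [1]. For $j\le t\le n$, the variable $x^k_{jt}$ indicates that job $j$ of chain $k$ occupies slot $t$. Undefined variables are read as zero. Write
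$$X^k_{jt}=\sum_{s\le t}x^k_{js}\quad(j\ge1),\qquad X^k_{0t}=1.$$
The linear relaxation used in [1] is the polytope $L$ given by
$$x^k_{jt}\ge0,\qquad X^k_{jt}\le X^k_{j-1,t-1}\qquad\text{for all }k,j,t,\tag{1}$$
$$\sum_{k,j}x^k_{jt}\le1\qquad\text{for all }t.\tag{2}$$
Its integer points are the schedules, and their convex hull is $P=P^m_{PS}$. An inequality is *valid* if it holds on $P$. For a compact convex set $Q\supseteq P$, let $\operatorname{gap}(Q)$ be the least $\rho$ such that
$$\max_{x\in Q}fx\le\rho\max_{x\in P}fx\qquad\text{for every real vector }f.$$

A *route* of chain $k$ is a set $S$ of at most $n_k$ slots, which the first $|S|$ jobs occupy in order. A schedule consists of $m$ disjoint routes. The vectors of the routes $\{1,\dots,j-1,t\}$ and $\{1,\dots,j-1\}$ differ only in $x^k_{jt}$. Thus the routes of a chain span its coordinate space, and $P$ is full-dimensional.

Routes are paths in a layered network $D_k$. Its nodes are the pairs $(t,p)$ with $0\le t\le n$ and $0\le p\le\min\{t,n_k\}$, where $p$ counts the jobs done by time $t$. A vector $x$ assigns

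- the flow $x^k_{pt}$ to the *working arc* from $(t-1,p-1)$ to $(t,p)$;
- the flow $X^k_{p,t-1}-X^k_{p+1,t}$ to the *waiting arc* from $(t-1,p)$ to $(t,p)$.

This is a unit flow from $(0,0)$ to layer $n$, with $X^k_{pt}-X^k_{p+1,t}$ passing through node $(t,p)$. Constraints (1) say exactly that it is non-negative. Given arc lengths $\ell$, let $\ell(x)$ be the sum of length times flow over all arcs of all networks.

**Observation 2.1** *Let $ax\le b$ be valid, and let $\alpha_k$ be the largest $a$-value of a route of chain $k$. Then $0\le\alpha_k\le b$. Moreover, there are arc lengths $\ell\ge0$, integer if $a$ is integer, such that every route $S$ of chain $k$ has value $\alpha_k-\ell(S)$. Consequently, every $x$ satisfying (1) has*
$$ax=\alpha-\ell(x),\qquad\text{where }\alpha=\sum_k\alpha_k\le mb.\tag{3}$$

*Proof.* The empty route has value 0, and any route alone is a schedule. This gives the bounds on $\alpha_k$. Give each working arc its coefficient in $a$ as weight, and each waiting arc weight 0. Let $\psi(v)$ be the largest weight of a path from $v$ to layer $n$. For an arc from $v$ to $v'$ of weight $w$, set $\ell=\psi(v)-w-\psi(v')$. These lengths are non-negative and telescope along a route. Equation (3) follows by decomposing the flow into routes. $\square$

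In particular, $\operatorname{gap}(L)\le m$.

The *Chvátal–Gomory closure* $Q'$ of a compact convex set $Q$ consists of the points of $Q$ that satisfy $ax\le\lfloor\max_{y\in Q}ay\rfloor$ for all integer vectors $a$. Its $r$-th iterate is denoted by $Q^{(r)}$. If $Q$ is a rational polytope, then so is $Q'$, and
$$F'=F\cap Q'\qquad\text{for every face }F\text{ of }Q;\tag{4}$$
see [7, Section 23.1].

Finally, the *conflict graph* $G$ has one vertex per variable. Two variables are adjacent if no schedule sets both to 1. Its stable set polytope $\operatorname{Stab}(G)$ contains $P$, and is defined by $x\ge0$ together with inequalities whose coefficients are non-negative.

## 3 PSP$_2$

In this section we write $x,X$ for the first chain and $y,Y$ for the second. We have
$$x_{is}\text{ and }y_{jt}\text{ are adjacent}\iff s=t\ \text{ or }\ \max\{s,t\}<i+j.\tag{5}$$
Each condition on the right clearly causes a conflict. Conversely, suppose that $s<t$ and $t\ge i+j$. Place the first $i$ jobs of chain 1 with the last one at $s$. At least $j-1$ slots before $t$ remain free, so job $j$ of chain 2 can be placed at $t$. The case $t<s$ is symmetric.

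### 3.1 Clique inequalities

For $1\le t\le n$, $1\le g\le n_1$ and $1\le h\le n_2$ with $g+h\le t+1$, consider
$$\sum_{i=g}^{t-h}x_{it}+X_{t-h+1,t}+\sum_{j=h}^{t-g}y_{jt}+Y_{t-g+1,t}\le1.\tag{6}$$

**Theorem 3.1** *The clique inequalities of $G$ that induce facets of $P^2_{PS}$ are exactly $X_{1n}\le1$, $Y_{1n}\le1$, and the inequalities (6) for which*
$$(g=1\ \text{ or }\ g>t-n_2)\qquad\text{and}\qquad(h=1\ \text{ or }\ h>t-n_1).\tag{7}$$

*Proof.* Let $\xi$ and $\zeta$ be the $x$-part and the $y$-part of (6). Suppose that a route $S$ of chain 1 contains $p$ of the first $t$ slots. Then $\xi(S)=1$ if $p\ge t-h+1$, or if $t\in S$ and $p\ge g$. Otherwise $\xi(S)=0$. The description of $\zeta$ is symmetric.

*Validity.* Suppose that a schedule has $\xi=\zeta=1$. By time $t$ the two chains have done at least $g$ and $h$ jobs, respectively. One of them, say the first, does not use slot $t$, and so has done at least $t-h+1$ jobs. This places more than $t$ jobs in $t$ slots. Hence (6) is valid, and its support is a clique.

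*Sufficiency.* Assume (7). We first show that each route $S$ with $\xi(S)=0$ is disjoint from some route $S'$ with $\zeta(S')=1$.

- If $t\notin S$, then $p\le t-h$. Take as $S'$ a set of $h$ free slots ending with $t$.
- If $t\in S$, then $1\le p<g$, and (7) gives $t-g+1\le n_2$. Take as $S'$ a set of $t-g+1$ free slots before $t$.

The same holds with the chains exchanged.

Now let $\pi^1x+\pi^2y=\pi_0$ hold on the face induced by (6). Schedules with one empty route show that $\pi^1(S)=\pi_0$ when $\xi(S)=1$, and that $\pi^2(S')=\pi_0$ when $\zeta(S')=1$. The disjoint pairs just constructed then give $\pi^1(S)=0$ when $\xi(S)=0$. Since the routes span, $\pi^1=\pi_0\xi$. Likewise $\pi^2=\pi_0\zeta$, so the face is a facet. The inequalities $X_{1n}\le1$ and $Y_{1n}\le1$ induce facets by [1, Theorem 2.2].

*Necessity.* Let $C$ be a clique. As $P$ is full-dimensional, it suffices to show that the face induced by $C$ lies in one of the listed facets. If $C$ involves only one chain, this face lies in $X_{1n}=1$ or in $Y_{1n}=1$. Otherwise we use the implication
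$$x_{is}=1,\quad i\ge t-h+1,\quad s<i+h\quad\Longrightarrow\quad X_{t-h+1,t}=1.\tag{8}$$
It holds because job $t-h+1$ is done by time $s-i+(t-h+1)\le t$.

Suppose first that all pairs $x_{is},y_{js'}\in C$ satisfy $\max\{s,s'\}<i+j$. Let $g,h$ be the least job indices of the two chains in $C$, and put $t=g+h-1$. Then (8) applies to every $x_{is}\in C$.

Otherwise, by (5), $C$ contains a pair $x_{it},y_{jt}$ with $i+j\le t$. Let $g,h$ be the least job indices of the two chains among the variables of $C$ at this slot $t$. Every $x$-variable of $C$ at slot $t$ occurs in $\xi$. Every other $x$-variable of $C$ is adjacent to $y_{ht}$, so (8) applies to it by (5).

In both cases the symmetric argument covers the $y$-variables. Thus (6) is tight whenever a variable of $C$ equals 1. Finally, if $1<g\le t-n_2$, replacing $g$ by 1 leaves $\zeta$ unchanged and only adds terms to $\xi$. The same holds for $h$, so (7) can be enforced. $\square$

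The four clique families of [1] are the cases $g=h=1$, $g+h=t+1$, $g+h=t$ and $\min\{g,h\}=1$. The first new inequality has $t=5$ and $g=h=2$:
$$x_{25}+x_{35}+x_{44}+x_{45}+y_{25}+y_{35}+y_{44}+y_{45}\le1.$$
Distinct triples give distinct inequalities, since $t$ is the last slot and $g,h$ are the least jobs that occur in (6). For $n_1=n_2=\nu$ there are therefore $n+\Theta(\nu^3)$ clique facets, of which the earlier families contain $n+O(\nu^2)$.

### 3.2 Other inequalities from the conflict graph

The next example shows that no inequality derived from $\operatorname{Stab}(G)$ improves on the factor 2 asymptotically, even for very simple revenues.

**Theorem 3.2** *Let $m=2$, let $q\ge2$ be an integer, and let $\nu\ge q^2+2q$. There are 0-1 revenues whose maximum is at most $q+1$ over $P$ and at least $2q-1$ over $L\cap\operatorname{Stab}(G)$.*

*Proof.* Skip the first $D=q^2+2q$ slots, and then form $q$ consecutive blocks of $q+1$ slots. They fit because $n\ge2\nu$. In block $i$, give revenue 1 to job $iq$ of chain 1 in position $q$, and to job $2i$ of chain 2 in position $q+1$. All other revenues are zero.

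If a schedule collects both revenues of block $i$, the number of its idle slots up to the end of that block is $D+i(q+1)-iq-2i=D-i$. This number cannot decrease with time, so there is at most one such block. Hence the optimum is at most $q+1$.

Let chain 1 follow the route $S$ that uses positions $1,\dots,q$ of every block. For $1\le r\le q$, let chain 2 follow the route $S_r$ that uses positions $r$ and $q+1$ of every block. Take the variables of $S_r$, together with the variables of $S$ outside the positions $r$. They form a stable set by (5), because the two routes have $D$ jobs in total and use only slots after $D$.

Average these $q$ stable sets. The $x$-part of the average is $1-1/q$ times the vector of $S$, and the $y$-part is the mean of the routes $S_r$. This point satisfies (1) and (2), and has revenue $(q-1)+q$. $\square$

## 4 PSP$_m$

We now allow revenues of either sign and consider much larger classes of inequalities.

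**Theorem 4.1** *For every $m\ge2$ and $\varepsilon>0$ there are $\gamma>0$ and $\nu_0$ with the following property. Suppose that the shortest chain has $\nu\ge\nu_0$ jobs. Let $Q$ be obtained from $L$ by adding every valid inequality $ax\le b$ that meets at least one of these conditions:*

1. *$a\ge0$;*
2. *$a$ has at most $\gamma\nu^2$ non-zero entries;*
3. *$a$ is integer and $b\le\gamma\nu$;*
4. *$a$ is integer and $\|a\|_\infty\le\gamma\nu^2$.*

*Then $\operatorname{gap}(Q^{(r)})\ge m-\varepsilon$ for all $0\le r\le\gamma\nu$.*

We construct one random route for each chain, such that any two routes obstruct each other in one of two ways. The first obstruction can be removed with a very small change in the expected values of the variables, so it is detected only by large coefficients. The second can be removed in many alternative places, so it is detected only by a large support and a large right-hand side.

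### 4.1 The fractional point

Fix an integer $q\ge2$ and a positive multiple $W$ of $2mq^4$ with $10m^2qW\le\nu$. For each pair of chains we reserve an interval of slots, called a *stage*. Stages are disjoint. One chain of the pair is the *leader* of the stage, the other is its *follower*, and no other chain works in it. No chain works outside the stages.

A stage is made of windows of two kinds. A *cell* is a pair of consecutive slots, and all random choices below are independent.

**Overload window.** This window begins with two opening areas of $W$ slots, one for each chain. Then come $3qW$ cells, and finally two closing areas of $W$ slots, one for each chain. The first slot of each of these cells is *regular* and the second is *spare*.

- An active leader draws a *shift* $u$ uniformly from $\{1,\dots,W\}$. It uses the first $u$ slots of its opening area and the first $W-u$ slots of its closing area. With probability $1/q^2$ it uses all the spare slots, and otherwise it uses all the regular slots.
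- An active follower draws a shift $v$ uniformly from $\{1,\dots,W\}$ and a *phase* $\phi$ uniformly from $\{1,\dots,q\}$. It uses the first $v$ slots of its opening area, the regular slots of the cells $c\equiv\phi\pmod q$, and the first $W-v$ slots of its closing area.

Thus an active leader does $W+3qW$ jobs, and an active follower does $4W$.

**Crossing window.** This window consists of $W+1$ cells.

- An active leader uses both slots of one uniformly chosen cell.
- An active follower chooses a parity uniformly. It uses the second slot of the cells of that parity, and the first slot of the other cells.

Each stage has four consecutive windows. In each stage, both chains draw a uniform *type* in $\{0,1\}$, which determines where they are active. An inactive chain does no jobs.

| | 1: overload | 2: crossing | 3: crossing | 4: overload |
|---|---|---|---|---|
| leader, type 0 | active | active | | |
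| leader, type 1 | | | active | active |
| follower, type 0 | active | | active | |
| follower, type 1 | | active | | active |

The two chains are both active in exactly one window. It is an overload window if their types agree, and a crossing window if they differ. The number of jobs that a chain does in a stage does not depend on the random choices.

A stage has $12qW+12W+4\le20qW$ slots. All stages together therefore take at most $\nu$ slots, so there are enough slots and enough jobs.

Let $z$ be the expected vector of these $m$ routes. It satisfies (1), and its flow on an arc is the probability that the arc is traversed.

**Lemma 4.2** *There is a revenue vector $f$ with $\max_{x\in P}fx\le W$ and $fz\ge(m-2m^2/q)W$.*

*Proof.* Call an arc *forbidden* if it has zero flow in $z$ and is not a waiting arc with $p=0$. Give a non-empty route the value
$$W-(\text{number of spare slots used})-W\cdot(\text{number of forbidden arcs traversed}),$$
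and give the empty route the value 0. This is a linear function $f$ of the variables, because non-emptiness is $X^k_{1n}$ and the flow on a forbidden arc has no constant term. The expected number of spare slots used in a stage is $3W/q$. This proves the bound on $fz$.

No route has value above $W$, so it suffices to show that a schedule cannot contain two routes of positive value. Suppose that it does. Both routes are non-empty and avoid forbidden arcs. Their initial waiting arcs also carry flow in $z$, since they form the only path to a working arc that does. Hence both routes lie in the support of the flow.

Consider the stage of these two chains, and count jobs from its beginning. From the end of window 1 to the start of window 4, a random route of type 0 has done at least $4W$ jobs, and one of type 1 at most $W+1$. A path in the support cannot pass from one range to the other in this interval. Each of our two routes therefore has a type. It has the job counts of that type at all window boundaries, and uses only arcs of that type in windows 2 and 3.

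If the types differ, consider the shared crossing window. The leader does its first job in the first slot of some cell. No waiting arc between its two jobs carries flow, so it fills that cell. The follower has done exactly $c$ jobs of this window after cell $c$, so it uses a slot of every cell. The routes collide, which is impossible.

If the types agree, consider the shared overload window. The two chains do $3qW+5W$ jobs there. At most $4W$ of them are in opening or closing areas, and at most $3qW$ are in regular slots. Thus at least $W$ are in spare slots. These all belong to the leader, whose value is then at most 0, a contradiction. $\square$

### 4.2 Inequalities with small coefficients

**Lemma 4.3** *Every valid inequality $ax\le b$ satisfies $az\le b+2m^2\|a\|_\infty/W$.*

*Proof.* In every stage, draw the leader's type uniformly and give the follower the opposite type. In the shared crossing window, draw $c$ uniformly from $\{1,\dots,W\}$. Let the leader use the first slot of cell $c$ and the second slot of cell $c+1$. Let the follower choose the parity of $c$, so that it uses the other slot of both cells. Make all remaining choices as before.

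The routes are now disjoint, so their expected vector $z^\circ$ lies in $P$. Since $W$ is even, the follower's parity is still uniform. The only change in distribution concerns two jobs per stage. Given the type, each of them is now uniform on $W$ of its $W+1$ former slots. Therefore
$$\|z-z^\circ\|_1\le\binom m2\frac4{W+1}\le\frac{2m^2}W .$$
The claim follows from $az^\circ\le b$. $\square$

### 4.3 Inequalities with small support or right-hand side

Fix a valid inequality $ax\le b$, with $\ell$ and $\alpha$ as in Observation 2.1. An overload window, a leader's shift $u$ and a cell $c$ determine which job the leader does in that cell. Call this triple *blocked* if the job has a smaller coefficient in the spare slot of $c$ than in the regular slot. Let $\beta$ be the number of blocked triples.

**Lemma 4.4** *The vector $a$ has at least $\beta$ non-zero entries. If $a$ is integer and $az>b$, then $\beta<2mq^2Wb$.*

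*Proof.* Different triples involve disjoint pairs of variables, which gives the first claim.

Let $a$ be integer. For a blocked triple, the two-arc path through the cell that uses the spare slot is longer than the one that uses the regular slot. Its length is thus at least 1. With probability $1/(2q^2W)$, the leader is active in that window, has that shift and uses the spare slots. Paths through different cells share no arc, so $\ell(z)\ge\beta/(2q^2W)$. On the other hand, $az>b\ge0$ and (3) give $\ell(z)<mb$. $\square$

**Lemma 4.5** *If $\beta\le W^2/q^2$, then $az\le(1+2m^3/q)\,b$.*

*Proof.* Draw the routes $S=(S_1,\dots,S_m)$ as in Section 4.1, except that the two chains of each stage receive the same uniform type. The expected vector is still $z$. Collisions can now occur only in regular slots of the shared overload windows.

Let $E$ be the event that, in the shared window of every stage,

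- at most $W/q$ cells are blocked for the leader's shift $u$, and
- the follower's shift satisfies $W/q+2\le v\le W-1$.

In a given stage, the first condition fails with probability at most $1/q$, by the bound on $\beta$. The second fails with probability $(W/q+2)/W\le2/q$. Hence $\Pr[E]\ge1-3\binom m2/q$.

*Step 1: removing the collisions.* When $E$ holds, define routes $S'$ as follows. In each shared window, the follower skips those of its cells that are blocked for $u$, and makes up for them by using as many further consecutive slots of its closing area. There is room because $v>W/q$. Its number of jobs in the window is unchanged.

All remaining collisions lie in cells that are not blocked. Moving the leader to the spare slot in each of these cells gives a schedule, and does not decrease the $a$-value. Hence $S'$ has value at most $b$, that is,
$$\ell(S')\ge\alpha-b\qquad\text{on }E.\tag{9}$$

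*Step 2: comparing arc probabilities.* We claim that every arc $e$ satisfies
$$\Pr[E\text{ and }e\in S']\le\frac q{q-1}\Pr[e\in S].\tag{10}$$
Only the follower's arcs in a shared overload window, from the first cell onwards, can differ between $S$ and $S'$. Fix such a window and condition on the type that makes it active.

Consider a slot $t$ in a cell. Let $\kappa_\phi$ be the number of regular slots of phase $\phi$ that precede $t$ in this window. The numbers $\kappa_1,\dots,\kappa_q$ differ by at most 1. Before $t$, the follower has done $v+\kappa_\phi$ jobs of the window in $S$, and $v-\lambda+\kappa_\phi$ jobs in $S'$. Here $\lambda$, the number of cells skipped so far, depends on $u$ and $\phi$ but not on $v$.

On $E$ we have $2\le v-\lambda\le W-1$. Take any node that $S'$ can reach just before slot $t$. For *every* phase, exactly one shift in $\{1,\dots,W\}$ brings $S$ to this node. Consequently $S$ traverses the waiting arc leaving the node with probability at least $(q-1)/(qW)$. If $t$ is regular, $S$ traverses the working arc with probability $1/(qW)$.

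Given $u$ and $\phi$, at most one value of $v$ brings $S'$ to this node. So $S'$ traverses the waiting arc with probability at most $1/W$. It can traverse the working arc only if $t$ is regular, and only for one phase, hence with probability at most $1/(qW)$. This proves (10) within the cells.

After the cells, $S'$ follows the path of an unmodified follower with shift $v-\lambda$, where $\lambda$ now counts all skipped cells. On $E$ this shift lies in $\{1,\dots,W\}$, and it takes each value with probability at most $1/W$. So (10) holds there too.

*Step 3: conclusion.* Multiply (10) by $\ell(e)\ge0$, sum over all arcs and apply (9). This gives $\ell(z)\ge\theta(\alpha-b)$, where $\theta=(1-1/q)\Pr[E]$. We have
$$0\le1-\theta\le\frac{1+3\binom m2}{q}\le\frac{2m^2}q .$$
By (3), $az=\alpha-\ell(z)\le b+(1-\theta)(\alpha-b)\le b+2m^3b/q$. $\square$

### 4.4 Proof of Theorem 4.1

We may assume $\varepsilon<1$. Choose $q$, depending only on $m$ and $\varepsilon$, so that
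$$e^{-1/q}\,\frac{m-2m^2/q}{1+2m^3/q}\ge m-\varepsilon.\tag{11}$$
Let $\nu_0=20m^3q^5$, and let $W$ be the largest multiple of $2mq^4$ with $10m^2qW\le\nu$. Then $W\ge\nu/(20m^2q)$. Put
$$B=\frac W{2mq^4}\ge1,\qquad\bar z=\frac z{1+2m^3/q}.$$

Suppose that $\bar z$ violates a valid inequality $ax\le b$. Then $b>0$ by (3), and we obtain the following.

- Lemma 4.3 gives $\|a\|_\infty>Wb/q>b$. Thus $a$ has a negative entry: every variable equals 1 in some schedule, so $a\ge0$ would imply $\|a\|_\infty\le b$.
- Lemma 4.5 gives $\beta>W^2/q^2$. By Lemma 4.4, $a$ has more than $W^2/q^2$ non-zero entries.
- If $a$ is integer, Lemma 4.4 also gives $b>B$. Hence $\|a\|_\infty>WB/q$.

Both $W$ and $B$ are at least constant multiples of $\nu$. We can therefore choose $\gamma=\gamma(m,\varepsilon)>0$ with
$$\gamma\nu\le B/q,\qquad\gamma\nu^2\le\min\{W^2/q^2,\;WB/q\}.$$
Then $\bar z$ satisfies all four classes of inequalities. It also satisfies (1) and (2), which are integer inequalities with right-hand side at most $1\le B$. So $\bar z\in Q$.

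We now show by induction that $z_r=(1+1/B)^{-r}\bar z$ lies in $Q^{(r)}$. The set $Q^{(r)}$ is convex and contains $P$, hence the origin. So if it contains $z_r$, it contains $z_{r+1}$. Let $ax\le b$ be one of the cuts defining $Q^{(r+1)}$; it is integer and valid.

If $b\le B$, the cut holds at $\bar z$ and at the origin, and therefore at $z_{r+1}$. If $b>B$, then $az_r<b+1\le(1+1/B)b$, and again $az_{r+1}\le b$. This completes the induction.

For $r\le\gamma\nu\le B/q$ we have $(1+1/B)^{-r}\ge e^{-1/q}$. Lemma 4.2 and (11) give $fz_r\ge(m-\varepsilon)W$, whereas $\max_{x\in P}fx\le W$. $\square$

### 4.5 Matching upper bounds

The next two theorems hold for all chain lengths and all $n\ge N$.

**Theorem 4.6** *Let $B$ be a positive integer. Adding to $L$ all valid inequalities $ax\le B$ with $a$ integer and $\|a\|_\infty\le nB$ gives a relaxation of gap at most $1+N/B$.*

*Proof.* Take a revenue vector $f$. If its maximum over $P$ is 0, so is its maximum over $L$, by (3). Otherwise scale $f$ so that its maximum over $P$ is $B$, and let $a=\lfloor f\rfloor$. Then $ax\le B$ is valid, and $fx\le ax+N$ on $L$.

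Take $\alpha_k$ and $\ell$ from Observation 2.1, and truncate the lengths by setting $\ell'(e)=\min\{\ell(e),B\}$. The empty route of chain $k$ has length $\alpha_k\le B$, so its length is unchanged. Thus $\alpha-\ell'(x)$ has no constant term. It is an integer linear function $a'x$, it gives a route $S$ of chain $k$ the value $\alpha_k-\ell'(S)$, and $a'x\ge ax$ on $L$.

Each coefficient of $a'$ is the difference between the $\ell'$-lengths of two routes. These lengths lie in $[0,nB]$, so $\|a'\|_\infty\le nB$.

A route that contains a shortened arc has $a'$-value at most $\alpha_k-B\le0$. Removing all such routes from a schedule does not decrease its $a'$-value, and leaves a schedule on which $a'$ and $a$ agree. Hence $a'x\le B$ is valid. On $L$, this inequality implies $fx\le B+N$. $\square$

**Theorem 4.7** *Every valid inequality $ax\le b$ with $a$ and $b$ integer holds on $L^{(r)}$, where*
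$$r=(m+1)\big((m-1)b+\lceil\log_2(n+1)\rceil\big).$$

*Proof.* Take integer lengths $\ell$ from Observation 2.1. Extend each network by a single node in layer $n+1$, reached from all nodes of layer $n$ by waiting arcs of length 0. A *state* at time $t$ is a choice of one node of layer $t$ in each network. For states $\sigma$ and $\tau$ at times $s<t$, define:

- $F(\sigma,\tau)$, the possibly empty face of $L$ on which all the chosen nodes carry flow 1;
- $d(\sigma,\tau)$, the least total length of $m$ paths from $\sigma$ to $\tau$, no two of which work in the same slot (infinite if there are none);
- $\ell_{st}(x)$, the part of $\ell(x)$ due to arcs between layers $s$ and $t$.

Node flows and $\ell_{st}$ are affine functions of $x$ with integer coefficients.

*Claim. If $h,v\ge0$ are integers with $t-s\le2^h$ and $v\le d(\sigma,\tau)$, then $\ell_{st}\ge v$ on $F(\sigma,\tau)\cap L^{((m+1)(h+v))}$.*

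We use induction on $h+v$. The case $v=0$ is trivial. If $t-s=1$, each chain sends its whole flow along one arc, and the claim follows from (2).

Otherwise put $r_0=(m+1)(h+v-1)$ and $K=F(\sigma,\tau)\cap L^{(r_0)}$. By induction, $\ell_{st}\ge v-1$ on $K$. Let $H$ be the face of $K$ on which equality holds. Choose $t'$ strictly between $s$ and $t$, within distance $2^{h-1}$ of both.

No point of $H$ sends all its flow through a single state $\mu$ at time $t'$. Indeed, induction on the two subintervals would give
$$\ell_{st}\ge\min\{v,d(\sigma,\mu)\}+\min\{v,d(\mu,\tau)\}\ge v,$$
since $d(\sigma,\mu)+d(\mu,\tau)\ge d(\sigma,\tau)$.

More generally, for $0\le i\le m$, there is no point of $H^{(i)}$ at which each of the first $m-i$ chains passes through a single node of layer $t'$. We have just proved this for $i=0$. To pass from $i$ to $i+1$, fix nodes for the first $m-i-1$ chains, and let $Z$ be the corresponding face of $H^{(i)}$. On $Z$, every node flow of chain $m-i$ in layer $t'$ is less than 1. On $Z'$ these flows are therefore at most 0, although they sum to 1. So $Z'$ is empty, and (4) gives $Z\cap H^{(i+1)}=\emptyset$, as required.

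For $i=m$ this says that $H^{(m)}=\emptyset$. By (4), $\ell_{st}>v-1$ on $K^{(m)}$. Hence $\ell_{st}\ge v$ on $K^{(m+1)}=F(\sigma,\tau)\cap L^{(r_0+m+1)}$, which proves the claim.

Apply the claim to the unique states at times $0$ and $n+1$. Here $F(\sigma,\tau)=L$, and validity gives $d(\sigma,\tau)\ge\alpha-b$. Take $v=\max\{0,\alpha-b\}\le(m-1)b$. By (3), the resulting inequality $\ell(x)\ge v$ implies $ax\le b$. $\square$

**Corollary 4.8** *Fix $m\ge2$, let every chain have $\Theta(n)$ jobs, and let $n\to\infty$.*

1. *If all valid integer inequalities with right-hand side at most $B$ are added to $L$, the gap tends to $m$ when $B/n\to0$, and to 1 when $B/n\to\infty$.*
2. *If all valid integer inequalities with $\|a\|_\infty\le A$ are added to $L$, the gap tends to $m$ when $A/n^2\to0$, and to 1 when $A/n^2\to\infty$.*
3. *The gap of $L^{(r)}$ tends to $m$ when $r/n\to0$, and to 1 when $r/n\to\infty$.*

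*Proof.* The limits equal to $m$ follow from Theorem 4.1 and $\operatorname{gap}(L)\le m$. The limits equal to 1 follow from Theorem 4.6 and $N\le n$. For part 2 take $B=\lfloor A/n\rfloor$. For part 3 take $B$ to be a sufficiently small constant multiple of $r$, rounded down, and apply Theorem 4.7. $\square$

The order of the support bound is also optimal in this regime, since there are at most $n^2$ variables.

## 5 Conclusions

For two chains, the clique inequalities of [1] extend to a single three-parameter family. Together with the two first-job inequalities, this family contains all clique facets.

In the worst case, however, neither these facets nor any others taken from the conflict graph improve asymptotically on treating the chains separately. For a fixed number of chains with lengths proportional to the horizon, and revenues of either sign, a constant improvement requires dense inequalities with coefficients of both signs. In integer form they need right-hand sides of order $n$ and coefficients of order $n^2$. At these orders the gap can already be brought below $1+\varepsilon$, for any fixed $\varepsilon>0$.

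We leave open:

- the corresponding thresholds for non-negative revenues, where Theorem 3.2 treats only the conflict graph, and for complete schedules;
- the classification of lifted odd hole facets and, more generally, of the facets common to $P$ and $\operatorname{Stab}(G)$. Theorem 4.1 limits their strength but does not describe them.

## References

[1] C. Arbib, M. Labbé, M. Servilio, Scheduling two chains of unit jobs on one machine: a polyhedral study, *Networks* 58 (2011), 103–113.

[2] Y. Benchetrit, S. Fiorini, T. Huynh, S. Weltge, Characterizing polytopes contained in the 0/1-cube with bounded Chvátal–Gomory rank, arXiv:1611.06593.

[3] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications* 114/115 (1989), 455–499.

[4] S.S. Dey, M. Molinaro, Q. Wang, How good are sparse cutting-planes?, arXiv:1405.1789.

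[5] Y. Faenza, I. Malinović, M. Mastrolilli, O. Svensson, On bounded pitch inequalities for the min-knapsack polytope, arXiv:1801.08850.

[6] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *Journal of Computer and System Sciences* 4 (1970), 177–192.

[7] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[8] M. Singh, K. Talwar, Improving integrality gaps via Chvátal–Gomory rounding, *Proceedings of APPROX 2010*, 366–379.

[9] J.M. van den Akker, C.P.M. van Hoesel, M.W.P. Savelsbergh, A polyhedral approach to single-machine scheduling problems, *Mathematical Programming* 85 (1999), 541–572.

[10] H. Waterer, E.L. Johnson, P. Nobili, M.W.P. Savelsbergh, The relation of time indexed formulations of single machine scheduling problems to the node packing problem, *Mathematical Programming* 93 (2002), 477–494.
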